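# Controlling directed networks: What does degree heterogeneity cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matchings decide whether a network can be controlled. We show that they also set the energy required. For sparse, locally tree-like directed expanders with independent log-concave link weights, the worst-case energy of control from any single node equals an explicit factor divided by the weighted number of perfect matchings, up to subexponential corrections. This holds at every fixed control time, and at infinite time when the common nodal dynamics dominate the couplings. In these regimes we deduce the directed form of a prediction of Yan, Ren, Lai, Lai and Li: starting from an expanding random ensemble, every mean-preserving spread of the degrees raises the energy exponentially. The penalty is bounded below in terms of the geometric means of the degrees.

---

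Gene circuits, food webs and neural systems are sparse directed networks in which only a few units can be acted on from outside. Structural control theory explains when that is enough [1,2]. If the network is strongly connected and has a perfect matching, that is, a set of links entering and leaving each node exactly once, then one driver node suffices for almost all link weights. Many random networks without low-degree nodes are of this kind, or nearly so [3]. The number of drivers cannot tell such networks apart, and one has to ask about the energy.

Yan *et al.* [4] raised this question and described how the energy scales with the control time. They also made a prediction about structure. From simulations and a heuristic count of structurally equivalent nodes, they argued that randomized networks become more expensive as their degrees become more heterogeneous, and that scale-free networks become more expensive as the degree exponent falls to 2. They left open how to choose the controlled nodes.

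Later work found that the energy with few drivers grows exponentially in the size $N$ [5], and proved lower bounds from the location of the eigenvalues [6,7]. Small-time expansions are known for a fixed system [8], and dense random directed networks are known to be controllable [9]. To our knowledge, these results do not determine the growth rate for sparse random directed networks, and do not compare two degree distributions. Both tasks need matching upper and lower bounds for a sparse non-normal matrix.

In this Letter we obtain such bounds. They express the energy as a count of perfect matchings [Eq. (4)], prove the heterogeneity prediction for directed random ensembles whenever the less heterogeneous one is an expander [Eq. (6)], and give a closed formula at large degrees [Eq. (7)]. The proofs are in the Supplemental Materials.

We use the linear model of [4] with one control signal and common nodal dynamics,

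$$\dot x=Ax+bu(t),\qquad A=aI+W. \tag{1}$$

Here $W_{ij}$ is the weight of the link $j\to i$, and is zero if there is no such link. The weights are independent and have a fixed log-concave density. Examples are Gaussian weights and the uniform weights on $[0.5,1.5]$ used in [4]. Driving node $c$ means $b=\mathbf 1_c$, the $c$th coordinate vector.

The worst-case energy $E_{\max}(b)$ is the largest value, over unit initial states, of the least $\int_0^{T_f}u^2dt$ that brings the state to the origin at time $T_f$. Equivalently,

$$E_{\max}(b)=\frac1{\lambda_{\min}(H)},\qquad H=\int_0^{T_f}e^{-At}bb^{\mathrm T}e^{-A^{\mathrm T}t}\,dt . \tag{2}$$

We let $N\to\infty$ in one of two regimes. "With high probability" (whp) means with probability tending to one. At *finite time*, $T_f>0$ and $a\in\mathbb R$ are fixed. On the *plateau*, $T_f=\infty$, $a\to\infty$, $a\le N$, and $a\ge2\|W\|$ whp. The plateau value is the constant called $\varepsilon(A,c)$ in [4]. Put

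$$\Lambda=\begin{cases}4N/(eT_f)&\text{at finite time},\\ 2a&\text{on the plateau}.\end{cases} \tag{3}$$

Two conditions on the sequence of networks will be used. Let $\beta=1$ if the weight density is even, and $\beta=2$ otherwise.

**(L)** *Sparse and locally tree-like.* The degree of a random node is uniformly integrable. For each $r$, only $o(N)$ nodes lie on cycles of length at most $r$. Directions are ignored here, and loops and reciprocal pairs count as cycles.

**(X)** *Expanding.* For some fixed $\kappa>0$, every set $S$ of at most $N/(\beta+1)$ nodes has at least $(\beta+\kappa)|S|$ in-neighbors and at least that many out-neighbors. Neighbors may belong to $S$.

Condition (X) is Hall's condition for a perfect matching, with a margin. The weighted number of perfect matchings is the permanent

$$\mathcal P=\sum_{\text{perfect matchings }\mu}\ \prod_{(i,j)\in\mu}W_{ij}^2 .$$

**Theorem 1 (matching law).** *Assume (L) and (X). In either regime, whp and simultaneously for all nodes $c$,*

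$$E_{\max}(\mathbf 1_c)=e^{o(N)}\,\frac{\Lambda^{2N}}{\mathcal P}=e^{o(N)}\,\frac{\Lambda^{2N}}{(\det W)^2}. \tag{4}$$

*Moreover $E_{\max}(b)\ge e^{-o(N)}\Lambda^{2N}/\mathcal P$ simultaneously for all $b\in\{0,1\}^N$.*

Thus the objects that certify controllability in [2] also measure its cost. One determinant gives the growth rate, with no need to invert an ill-conditioned Gramian. For these networks the theorem also settles, at exponential order, the choice of nodes for one controller. A hub is neither better nor worse than a peripheral node, and feeding the same signal to many nodes gains nothing.

We now turn to heterogeneity. An *ensemble* $p=(p^{\rm in},p^{\rm out})$ consists of two laws on $\{1,2,\dots\}$ with the same finite mean $\langle k\rangle$. Take degree sequences whose empirical laws and means converge to these. Pair incoming and outgoing stubs uniformly at random, merge parallel links, and assign the weights. This is the directed configuration model, and it satisfies (L).

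We call $q$ *more heterogeneous* than $p$ if $\langle f(k)\rangle_q\ge\langle f(k)\rangle_p$ for every convex $f$, both for in-degrees and for out-degrees. This says that $q$ is a mean-preserving spread of $p$. With the geometric means $k_g=\exp\langle\log k\rangle$, define

$$\Xi(p)=\frac{\langle k\rangle^2}{k_g^{\rm in}\,k_g^{\rm out}}\ \ge1 . \tag{5}$$

**Theorem 2 (cost of heterogeneity).** *Let $q$ be more heterogeneous than $p$, with the same weight law, the same $a$ and the same $T_f$, in either regime. Suppose the $p$ network satisfies (X) whp. Then whp, for every driver node $c$ of the $p$ network and every input $b\in\{0,1\}^N$ of the $q$ network,*

$$\frac{E^{\,q}_{\max}(b)}{E^{\,p}_{\max}(\mathbf 1_c)}\ \ge\ e^{-o(N)}\left[\frac{\Xi(q)}{\Xi(p)}\right]^{N}. \tag{6}$$

The bracket exceeds 1 unless $q=p$, because the logarithm is strictly concave. No expansion is required of the heterogeneous network, whose energy may even be infinite.

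Random regular networks satisfy (X) for every degree at least 3 when $\beta=1$ (Sec. VII), and for all large degrees when $\beta=2$ (Theorem 3). At these mean degrees the regular ensemble is therefore exponentially cheaper than every other one. The next result supplies many more expanding ensembles and shows that Eq. (6) is asymptotically sharp.

**Theorem 3 (explicit rate).** *Fix $\alpha,B>0$. Suppose all in- and out-degrees are at least $k_{\min}$, and both sequences satisfy $N^{-1}\sum_ik_i^{1+\alpha}\le Bk_{\min}^{1+\alpha}$. If $k_{\min}$ exceeds a constant depending on $\alpha$ and $B$, then (X) holds whp. In either regime, whp and for every node $c$,*

$$\frac1N\log E_{\max}(\mathbf 1_c)=\log\frac{e\,\Lambda^2\,\Xi(p)}{\langle k\rangle\langle w^2\rangle}+O\!\left(\frac{\log^2k_{\min}}{\sqrt{k_{\min}}}\right). \tag{7}$$

*Here $\langle w^2\rangle$ is the second moment of a weight. The implied constant depends only on $\alpha$, $B$ and the weight law.*

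Consider, for example, in- and out-degrees that follow a Pareto density proportional to $k^{-\gamma}$, with $\gamma>2$, rounded at random to a neighboring integer so as to keep the mean. Take $\langle k\rangle$ large enough that all degrees are positive. At fixed mean, lowering $\gamma$ is a mean-preserving spread, since the Pareto distribution functions cross once. Jensen's inequality gives

$$\Xi\ \ge\ \Big(\frac{\gamma-1}{\gamma-2}\Big)^2e^{-2/(\gamma-1)}, \tag{8}$$

with equality in the limit of large $\langle k\rangle$. Compared with an expanding regular network of the same mean degree, the energy is at least $1.47^N$ times larger at $\gamma=3$ and $2.37^N$ times larger at $\gamma=2.5$. The right side of Eq. (8) diverges as $\gamma\downarrow2$, as anticipated in [4].

The right measure of heterogeneity is, however, not the ratio $\langle k^2\rangle/\langle k\rangle^2$ proposed there. That ratio is infinite at $\gamma=3$. Yet for large $\langle k\rangle$, Eq. (7) shows that this network is exponentially cheaper than one whose degrees are $\langle k\rangle/3$ and $5\langle k\rangle/3$ in equal proportions, for which $\Xi=1.8$.

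The mechanism is as follows. The cost of controlling a mode with eigenvalue $\lambda$ is inversely proportional to $|\chi'(\lambda)|^2$, where $\chi$ is the characteristic polynomial, and to the squared coupling of the mode to the driver. Expansion prevents every coupling from being exponentially small. The typical size of $|\chi|$ is smallest at the origin, where $|\chi|^2$ counts matchings. Finally, the logarithm of this count is, on average, a more concave function of each degree than $\log k$ is.

Several ingredients have precedents. Random determinants were introduced as estimators of permanents in [10]. Rudelson and Zeitouni [11] proved subexponential accuracy on dense expanding graphs, and Sec. IV follows their strategy of spreading almost-null vectors. Logarithmic determinants of sparse or inhomogeneous non-Hermitian matrices are studied in [12], and matching counts on tree-like graphs in [13]. Dependence on the degree law has been studied for other graph parameters in [14].

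In conclusion, on sparse tree-like directed expanders with random weights, the single-input energy is governed by the number of perfect matchings, and spreading the degrees raises it exponentially. Our proofs use the independence of $W_{ij}$ and $W_{ji}$. They do not cover symmetric weight matrices, for which the comparison in [4] was made, and we do not settle the prediction in that case. Several independent inputs, and plateaus with bounded $a$, are also not treated.

---

# Supplemental Materials

Write $T=T_f$. The letters $C,c>0$ in estimates denote constants independent of $N$. A link $j\to i$ is regarded as an edge $(i,j)$ between row $i$ and column $j$ of a bipartite graph, and $\Gamma(S)$ is the neighborhood of a set of rows or columns. Under (L) there are $O(N)$ links, so whp

$$\sum W_{ij}^2\le CN,\qquad \sum|W_{ij}|\le CN. \tag{S1}$$

Let $\chi(z)=\det(z-W)$, let $\chi_{ij}(z)$ be the cofactors of $z-W$, and put $F(z)=\mathbb E\log|\chi(z)|$. For an $N\times N$ matrix $M$ define

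$$D_\eta(M)=\det(MM^*+\eta^2),\qquad Z_\eta(M)=\sum_\mu\eta^{2(N-|\mu|)}\prod_{(i,j)\in\mu}|M_{ij}|^2 .$$

The sum runs over all matchings of rows to columns, perfect or not. Thus $\mathcal P=Z_0(W)$.

## I. Energy bounds from the characteristic polynomial

**Lemma 1.** *Suppose (S1) holds and, on the plateau, $\|W\|\le a/2$. For every unit vector $b$ and every $\eta>0$,*

$$E_{\max}(b)\ge e^{-o(N)}\Lambda^{2N}\,\eta^2/D_\eta(W). \tag{S2}$$

*If the eigenvalues $\lambda$ of $W$ are simple, with unit left eigenvectors $\ell_\lambda$, then*

$$E_{\max}(b)\le e^{o(N)}\Lambda^{2N}\max_\lambda\frac{\vartheta_\lambda^{2N}}{|\ell_\lambda^{\mathrm T}b|^2\,|\chi'(\lambda)|^2}. \tag{S3}$$

*Here $\vartheta_\lambda=1$ at finite time and $\vartheta_\lambda=1+|\lambda|/(2a)$ on the plateau. The errors are uniform in $W$ and $b$.*

*Proof.* Allowing complex states and controls does not change $E_{\max}$. With $\hat u(s)=\int_0^Te^{-st}u(t)dt$, the control $u$ steers $x_0$ to zero exactly when $\hat u(A)b=-x_0$.

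*A scalar problem.* Let $n=N-1$ and $Q(s)=\prod_{k=1}^n(s-s_k)$. Let $J(Q,s_0)$ be the least $\|u\|^2$ for which $\hat u/Q$ is holomorphic and equals 1 at $s_0$.

Suppose $T=\infty$ and $\operatorname{Re}s_k>0$ for $0\le k\le n$. Division of $\hat u$ by the Blaschke product $\prod_{k\ge1}(s-s_k)/(s+\bar s_k)$ preserves its Hardy norm. Evaluation at $s_0$ has squared norm $1/(2\operatorname{Re}s_0)$. Hence

$$J=2\operatorname{Re}s_0\prod_{k=1}^n|s_0+\bar s_k|^2. \tag{S4}$$

Suppose instead that $T$ is fixed and all $|s_k|=O(\sqrt N)$. Multiplying $u$ by $e^{-s_0t}$ changes its norm by $e^{O(\sqrt N)}$, so we may take $s_0=0$. By the Paley–Wiener theorem the admissible controls are $u=Q(d/dt)\psi$, with $\psi\in H_0^n(0,T)$ and $\int\psi=1$.

The function $\psi^{(n)}$ is orthogonal to polynomials of degree below $n$. Subtracting from $e^{-i\omega t}$ its Taylor polynomial at $T/2$ therefore gives
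$$|\hat\psi(i\omega)|\le\sqrt T\,(eT/2n)^n\|\psi^{(n)}\| .$$
So the range $|\omega|\le n/(4T)$ contributes at most $n(e/4)^{2n}\|\psi^{(n)}\|^2$ to the Plancherel integrals for $\|u\|^2$ and $\|\psi^{(n)}\|^2$. Outside this range, $|Q(i\omega)|=|\omega|^ne^{O(\sqrt N)}$. Thus $\|u\|=e^{O(\sqrt N)}\|\psi^{(n)}\|$.

The minimizer of $\|\psi^{(n)}\|$ has constant $\psi^{(2n)}$, so it is proportional to $t^n(T-t)^n$. This yields

$$J=e^{O(\sqrt N)}\frac{(2n)!\,(2n+1)!}{n!^2\,T^{2n+1}}=e^{O(\sqrt N)}\Lambda^{2N}. \tag{S5}$$

*Upper bound.* Let $u_\lambda$ solve the scalar problem for $Q(s)=\chi(s-a)/(s-a-\lambda)$ and $s_0=a+\lambda$. Then $\hat u_\lambda$ equals $\chi'(\lambda)$ at $a+\lambda$ and vanishes at the other eigenvalues of $A$. The control

$$u=-\sum_\lambda\frac{\ell_\lambda^{\mathrm T}x_0}{\ell_\lambda^{\mathrm T}b\;\chi'(\lambda)}\,u_\lambda$$

steers $x_0$ to zero. At finite time, (S5) gives (S3). On the plateau, (S4) is at most $3a(2a\vartheta_\lambda)^{2n}\exp(\sum_{\lambda'}|\lambda'|/a)$. Schur's inequality and (S1) give $\sum|\lambda'|=O(N)$, and (S3) follows because $a\to\infty$.

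*Lower bound.* We may assume controllability. Put $\tilde W=(I-bb^{\mathrm T})W$. The pair $(\tilde W,b)$ is also controllable, and $\det(z-\tilde W)=zR(z)$ with $R$ monic of degree $n$. The Cayley–Hamilton theorem and Cramer's rule give

$$v:=R(\tilde W)b=\operatorname{adj}(-\tilde W)b=\operatorname{adj}(-W)b\ne0 .$$

Let $u$ steer $-v$ to zero. The trajectory is $x(t)=-\int_t^Te^{A(t-s)}bu(s)ds$. It also solves the system with matrix $a+\tilde W$ and control $\tilde u=u+b^{\mathrm T}Wx$. By Young's inequality,

$$\|\tilde u\|\le\Big(1+\|W\|\int_0^T\|e^{-At}\|dt\Big)\|u\|\le e^{o(N)}\|u\| .$$

We have $\hat{\tilde u}(a+\tilde W)b=R(\tilde W)b$. Since $b$ is cyclic, $\hat{\tilde u}(a+z)-R(z)$ is divisible by $zR(z)$. Hence $\|\tilde u\|^2\ge J(R(\cdot-a),a)$. The operator and Frobenius norms of $\tilde W$ are at most those of $W$, so (S4) or (S5) shows that this is at least $e^{-o(N)}\Lambda^{2N}$.

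Finally, $\|v\|$ is at most the product of the $N-1$ largest singular values of $W$. So $\|v\|^2\le D_\eta(W)/\eta^2$, which proves (S2). ∎

## II. Polynomials in the link weights

In Secs. II–IV we assume (L) and (X), with $\kappa\le1/4$. The results of these sections hold, uniformly and with the same proofs, if each weight is multiplied by a prescribed sign.

For large $N$, condition (X) with $\beta=2$ implies (X) with $\beta=1$. Applying the latter to $S$, or to the complement of $\Gamma(S)$ when $|S|>N/2$, gives

$$|\Gamma(S)|\ge|S|+c\min(|S|,N-|S|)\quad\text{for all }S. \tag{S6}$$

By Hall's theorem a perfect matching exists, and one still exists after any one row and any one column are deleted. Put $\Delta=\sqrt N\log N$.

**Lemma 2.** *Let $f\not\equiv0$ be a complex polynomial in the weights that is affine in each row of $W$. The following hold uniformly in $f$.*

*(a) $\big|\log|f|-\mathbb E\log|f|\big|\le\Delta$, except with probability $2e^{-c\log^2N}$.*

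*(b) $\mathbb E\log|f|\ge\log|f_0|-CN$ for every coefficient $f_0$ of $f$.*

*(c) Whp, no complex change of the weights by at most $N^{-3}$ each makes $f$ vanish.*

*Proof.* A nonzero affine function $X$ of a log-concave vector satisfies $\mathbb P(|X|\le t\|X\|_{L^2})\le Ct$ [15]. For complex $X$, apply this to its real or imaginary part. Together with Chebyshev's inequality, it shows that $\log(|X|/\|X\|_{L^2})$ has uniformly exponential tails. In particular, for one weight $w$,

$$\mathbb E\log|y_1w+y_0|\ge\log\max(|y_0|,|y_1|)-C. \tag{S7}$$

Applying (S7) to one weight at a time proves (b).

For (a), reveal the rows in turn. By the tail bound and Jensen's inequality, each martingale increment of $\log|f|$ has conditional moment generating function at most $e^{Ct^2}$ for $|t|\le1/2$. Chernoff's bound gives (a).

For (c), note that $\partial_wf/f$ is either zero or of the form $1/(w-\zeta)$, where neither $\zeta$ nor $\partial_wf$ depends on $w$. Also $\mathbb E|w-\zeta|^{-1/2}\le C$. Induction gives $\mathbb E|\partial_If/f|^{1/2}\le C^{|I|}$ for every set $I$ of links. Therefore

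$$\mathbb E\Big(\sum_{I\neq\emptyset}N^{-3|I|}\,|\partial_If/f|\Big)^{1/2}\le(1+CN^{-3/2})^{CN}-1\to0 .$$

When the inner sum is below 1, Taylor's formula excludes a zero. ∎

Part (c) is related to the componentwise conditioning of sparse random matrices [16]. Part (b) and Hadamard's inequality give

$$|F(0)|\le CN,\qquad F(z)\ge N\log|z|-CN. \tag{S8}$$

**Lemma 3.** *For every $|z|\le N$ and every column $j$, the numbers $m_i=\mathbb E\log|\chi_{ij}(z)|$ are finite and differ from one another by at most $C\Delta\log N$.*

*Proof.* Let $M=z-W$. Call $(i,k)$ a *position* if it is a link, or if $i=k$ and $z\neq0$. A square submatrix whose positions contain a perfect matching has a determinant that is not identically zero, since distinct matchings use distinct sets of links. In particular the $m_i$ are finite.

Let $S_t=\{i:m_i\ge t\}$. We claim that $|S_{t-3\Delta}|\ge|\Gamma(S_t)|$ whenever $S_t\ne\emptyset$. By (S6), $O(\log N)$ applications of this claim prove the lemma.

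Suppose the claim fails. Then $J_0=\Gamma(S_t)\setminus\{j\}$ has at least $|S_{t-3\Delta}|$ elements. For nonempty $J\subset J_0$, let $R(J)$ be the set of rows of $S_{t-3\Delta}$ that share a position with a column of $J$. It is nonempty. Choose a minimal nonempty $J$ with $|R(J)|\le|J|$, and put $R=R(J)$. Minimality gives $|R|=|J|$ and Hall's condition. So $f=\det M_{R,J}\not\equiv0$. The sets $R$ and $J$ are deterministic.

Whp every $\log|\chi_{ij}|$ is within $\Delta$ of $m_i$, and all entries of $M$ have modulus at most $2N$. For $k\in J$ we have $\sum_i\chi_{ij}M_{ik}=0$, and hence

$$\Big|\sum_{i\in R}\chi_{ij}M_{ik}\Big|\le2N^2e^{t-2\Delta}.$$

Column $k$ has a link to some row $i\in S_t$, where $|\chi_{ij}|\ge e^{t-\Delta}$. Hold the numbers $\chi_{ij}$ fixed. A change of at most $2N^2e^{-\Delta}$ in the weight of that link makes the sum zero. Doing this in every column of $J$ gives $M_{R,J}$ a nonzero left null vector. This happens whp, contradicting Lemma 2(c). ∎

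## III. Coupling of every mode to every node

The estimates above concern a fixed $z$, while the eigenvalues depend on the weights. We transfer them by showing that a single weight moves each eigenvalue away from the exceptional points.

**Lemma 4.** *Whp all eigenvalues $\lambda$ of $W$ are simple, and each has the following properties.*

*(a) Every entry of $\ell_\lambda$ has modulus at least $e^{-C\Delta\log N}$.*

*(b) $|\chi'(\lambda)|\ge e^{F(z)-\Delta}$ for some $z$ with $|z-\lambda|\le|\lambda|/2$.*

*Proof.* A perfect matching is a union of disjoint directed cycles. Suitable weights on it, with all other weights zero, give distinct eigenvalues. So the discriminant is a nonzero polynomial, and the spectrum is almost surely simple. By (S1), (S8) and Lemma 2(a), whp all eigenvalues satisfy $2e^{-N^2}\le|\lambda|\le N/2$.

At an eigenvalue, cofactor expansion gives $\sum W_{ij}\chi_{ij}(\lambda)=\lambda\chi'(\lambda)$. By (S1), some link $(i,j)$ therefore satisfies

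$$0<|\lambda\chi'(\lambda)|\le N^2|\chi_{ij}(\lambda)|. \tag{S9}$$

Fix a link $(i,j)$ and condition on all other weights. Write $\chi=\chi^0-W_{ij}\chi_{ij}$ and $h=\chi^0/\chi_{ij}$. The rational function $h$ is nonconstant, with derivative $h'=V/\chi_{ij}^2$ and $\deg V\le2N$. An eigenvalue satisfying (S9) has $h(\lambda)=W_{ij}$ and $|\lambda h'(\lambda)|\le N^2$.

The polynomials $V,\chi_{1j},\dots,\chi_{Nj}$ do not depend on $W_{ij}$. Let $\zeta\ne0$ be one of their at most $2N^2$ zeros. The points where $h$ is real lie on an algebraic curve of degree at most $2N$. By Crofton's formula, its length inside the disk $|z-\zeta|\le N^{-7}|\zeta|$ is at most $CN^{-6}|\zeta|$. The part of it on which $|zh'|\le N^2$ is mapped by $h$ to a real set of measure at most $CN^{-4}$. The weight $W_{ij}$ has bounded density, so it falls in this set with probability at most $CN^{-4}$.

Take a union bound over the zeros and the $O(N)$ links. Whp, whenever $\lambda$ and $(i,j)$ satisfy (S9), all zeros of these polynomials are at distance at least $N^{-7}|\lambda|/2$ from $\lambda$. On the disk $U_\lambda=\{|z-\lambda|\le N^{-9}|\lambda|\}$, each of the polynomials then varies by a factor $1+O(1/N)$. So does $h'$. Consequently

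$$|\chi(z)|=|\chi_{ij}(z)|\,|h(z)-h(\lambda)|\le2|z-\lambda|\,|\chi'(\lambda)|\le|\chi'(\lambda)|\quad\text{on }U_\lambda. \tag{S10}$$

Call $z$ *typical* if $\log|\chi(z)|$ and all $\log|\chi_{kl}(z)|$ are within $\Delta$ of their means. Give the annulus $e^{-N^2}\le|z|\le N$ the measure $|z|^{-2}d^2z$, whose total mass is $O(N^2)$. By Lemma 2(a) and Fubini's theorem, whp the atypical points have measure below $N^{-19}$. Each $U_\lambda$ has measure at least $N^{-18}$, so it contains a typical point $z$.

At this point, (S10) gives (b). By Lemma 3, the moduli $|\chi_{kj}(z)|$, $1\le k\le N$, agree within a factor $e^{C\Delta\log N}$. The same then holds at $\lambda$. Since $(\chi_{kj}(\lambda))_k$ is a left eigenvector, (a) follows. ∎

## IV. Contribution of the small singular values

**Lemma 5.** *Fix $K,\epsilon>0$. Let $|z|\le K$ if $\beta=2$, and $z=0$ if $\beta=1$. For all sufficiently small $\eta$ and all large $N$, uniformly in $z$, with probability at least $1-\epsilon$,*

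$$\log D_\eta(z-W)\le\log|\chi(z)|^2+\epsilon N .$$

*Proof.* Put $M=z-W$ and work on the event (S1). Let $\nu(s)$ count the singular values of $M$ that are at most $e^{-s}$. For $s$ between a large constant and $N^{0.6}$, put $m=Ns^{-3/2}\ge N^{0.1}$. We shall show that

$$\mathbb P\big(\nu(s)\ge m\text{ and (S1)}\big)\le Ce^{-s/2}+2e^{-m}. \tag{S11}$$

*Step 1: almost-null vectors spread.* Consider vectors $\ell$, real if $\beta=1$, with $\|\ell\|_\infty\le1$ and $\|\ell^{\mathrm T}M\|\le e^{-s}\sqrt N$. Let $S_t=\{i:|\ell_i|\ge e^{-t}\}$ and $\theta=\sqrt s$. We claim that, outside an event of probability $e^{-m}$,

$$|S_t|\ge k\ \Longrightarrow\ |S_{t+\theta}|\ge(1+\kappa/8)k. \tag{S12}$$

The claim is for all such $\ell$, all integers $k\in[m/2,N/(\beta+1)]$, and all $t\in\{0,\theta,2\theta,\dots\}$ with $t+\theta\le s/10$.

Suppose (S12) fails, and take $S\subset S_t$ with $|S|=k$. Define $\tilde\ell$ to be zero outside $S_{t+\theta}$. On $S_{t+\theta}$, round each entry of $\ell$ with relative error at most $e^{-\theta}$, using a fixed grid of at most $Cse^{\beta\theta}$ values. Since $N/k\le2s^{3/2}$, there are at most $s^{Ck}e^{(\beta+\kappa/4)\theta k}$ possible pairs $(S,\tilde\ell)$.

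For $j\in\Gamma(S)$, let $\rho_j$ be the largest $|\tilde\ell_i|$ over links $(i,j)$. Then $\rho_j\ge e^{-t}/2$. All but $CN/s^2\le\kappa k/2$ columns satisfy both $\sum_i|W_{ij}|\le s^2$ and $|(\ell^{\mathrm T}M)_j|\le e^{-s/10}$. For such a column in $\Gamma(S)$,

$$|(\tilde\ell^{\mathrm T}M)_j|\le Cs^2e^{-\theta}\rho_j. \tag{S13}$$

Indeed, for each link $(i,j)$ we have $|\ell_i|\le2\rho_j$ and $|\ell_i-\tilde\ell_i|\le2e^{-\theta}\rho_j$. The bound on $(\ell^{\mathrm T}M)_j$ then gives $|z\ell_j|\le Cs^2\rho_j$. The diagonal term therefore changes by at most $e^{-\theta}|z\ell_j|+Ke^{-t-\theta}\le Cs^2e^{-\theta}\rho_j$.

For fixed $(S,\tilde\ell)$, the events (S13) are independent across columns, and each has probability at most $Cs^2e^{-\theta}$. By (X), $\Gamma(S)$ has at least $\lceil(\beta+\kappa)k\rceil$ columns. Among the first that many, at least $(\beta+\kappa/2)k$ of these events must occur. The probability of this is at most $8^k(Cs^2e^{-\theta})^{(\beta+\kappa/2)k}$. The union over pairs has probability at most $(s^Ce^{-\kappa\theta/4})^k$. Summing over $t$ and $k$ proves the claim.

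Iterating (S12) $O(\log s)$ times gives

$$|S_0|\ge m/2\ \Longrightarrow\ |S_{s/10}|\ge(1+\kappa/8)\lfloor N/(\beta+1)\rfloor. \tag{S14}$$

The same argument applies to $M^{\mathrm T}$.

*Step 2: left and right vectors meet.* Suppose $\nu(s)\ge m$. Let $U$ be spanned by the conjugates of the corresponding left singular vectors, so that $\|\ell^{\mathrm T}M\|\le e^{-s}\|\ell\|$ on $U$. Let $\pi_i$ be the diagonal entries of the orthogonal projection onto $U$. Define $\pi'_j$ likewise from the right singular vectors.

Let $I=\{i:\pi_i<e^{-s/2}\}$. The form $\sum_{i\in I}|\ell_i|^2$ has trace at most $Ne^{-s/2}$ on $U$. It is therefore at most $2s^{3/2}e^{-s/2}\|\ell\|^2$ on a subspace $U'$ of dimension at least $m/2$.

Take an extreme point $\ell$ of $\{\ell\in U':\|\ell\|_\infty\le1\}$. It has at least $\dim U'$ entries of modulus 1, so (S14) applies. At most $2s^{3/2}e^{-3s/10}N$ elements of $S_{s/10}$ lie in $I$. Hence at least $N/(\beta+1)$ rows have $\pi_i\ge e^{-s/2}$. Likewise, at least $N/(\beta+1)$ columns have $\pi_j'\ge e^{-s/2}$. By (X), at least $\kappa N/4$ of these columns are linked to one of these rows. Thus

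$$\sum_{\text{links }(i,j)}\sqrt{\pi_i\pi'_j}\ \ge\ \kappa Ne^{-s/2}/4. \tag{S15}$$

*Step 3: averaging over one weight.* This step is a spectral averaging argument in the manner of Wegner [17]. Put $\delta=e^{-s}$. By the Cauchy–Binet formula, $D_\delta(M)$ depends on the complex entry $x=M_{ij}$ as a positive multiple of $|x-\zeta|^2+\tau^2$, with $\tau>0$. Computing $\partial_x\partial_{\bar x}\log D_\delta$ in two ways gives

$$\frac{\tau^2}{(|x-\zeta|^2+\tau^2)^2}=\delta^2\,[(MM^*+\delta^2)^{-1}]_{ii}\,[(M^*M+\delta^2)^{-1}]_{jj}\ \ge\ \frac{\pi_i\pi'_j}{4\delta^2}.$$

The square root of the left side has integral at most $\pi$ along any horizontal line. So $\mathbb E\sqrt{\pi_i\pi_j'}\le Ce^{-s}$ for every link. By Markov's inequality, (S15) has probability at most $Ce^{-s/2}$. This proves (S11).

*Step 4: summation.* Each column $j$ has a link $(i,j)$, and (S7) gives $\mathbb E\log|\chi_{ij}(z)|\le F(z)+C$. Lemmas 2(a) and 3 then show that whp $\|M^{-1}\|\le e^{C\Delta\log N}$. Hence $\nu(N^{0.6})=0$.

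Apply (S11) at $s=s_1,2s_1,4s_1,\dots$, up to $N^{0.6}$. With probability at least $1-Ce^{-s_1/2}-o(1)$, the singular values $\sigma$ satisfy, for all $\eta\le1$,

$$\sum_\sigma\log(1+\eta^2/\sigma^2)\le N\eta^2e^{2s_1}+\sum_s5s\cdot Ns^{-3/2}\le N\big(\eta^2e^{2s_1}+Cs_1^{-1/2}\big).$$

Choose $s_1$ large and then $\eta$ small. ∎

## V. Derivation of the matching law

The next lemma is the standard moment comparison behind [13]. It does not use (X).

**Lemma 6.** *Under (L), for fixed $\eta,K>0$, whp*
$$\sup_{|z|\le K}\big|\log D_\eta(z-W)-\log Z_\eta(z-W)\big|=o(N).$$

*Proof.* Both logarithms are $1/\eta$-Lipschitz in each matrix entry. For $D_\eta$ this follows from $\|(MM^*+\eta^2)^{-1}M\|\le1/(2\eta)$. For $Z_\eta$ it follows by writing $Z_\eta=Z'+|M_{ij}|^2Z''$, where $\eta^2Z''\le Z'$.

Delete all links whose absolute weight, or the degree of an endpoint, exceeds $R$. By uniform integrability, the expected change in either logarithm is at most $\epsilon N$ once $R$ is large. So we may assume bounded degrees and weights.

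Consider the weighted bipartite graph of $M=z-W$. Then $D_\eta$ and $Z_\eta$ are the moduli at $i\eta$ of its characteristic polynomial and its matching polynomial. The roots of both are real and bounded. The $k$th power sum of the roots is a sum, over vertices, of the weight of closed walks of length $k$. The walks lie in the graph in the first case, and in the tree of self-avoiding paths from the vertex in the second [18].

The two weights agree at every vertex whose $k$-neighborhood is a tree. A short cycle in the bipartite graph yields a short cycle in the network, so by (L) only $o(N)$ vertices are exceptional. Approximating $\log|x-i\eta|$ uniformly by polynomials finishes the proof. ∎

*Proof of Theorem 1.* We first compare the determinant with the permanent. Let $W'$ be $W$ with independent uniform signs attached to its entries. Then $Z_\eta(W')=Z_\eta(W)$ and $\mathbb E[(\det W')^2\mid W]=\mathcal P$ [10]. So whp

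$$(\det W')^2/N\le\mathcal P\le Z_\eta(W).$$

Apply Lemmas 5 and 6 at $z=0$ to $W$ and, conditionally on the signs, to $W'$. For small $\eta$ and large $N$, with probability at least $1-3\epsilon$,

$$\log(\det W)^2\ \text{ and }\ \log\mathcal P\ \text{ are both within }3\epsilon N\text{ of }\log Z_\eta(W). \tag{S16}$$

Since $\epsilon$ is arbitrary, the two expressions in Eq. (4) agree. Equation (S2) and Lemma 5 give the lower bound for all unit $b$. Rescaling to $b\in\{0,1\}^N$ costs at most a factor $N$.

For the upper bound, use (S8) to fix $K$ such that $F(z)\ge F(0)+N$ for $|z|\ge K$. We claim that

$$\inf_zF(z)\ge F(0)-o(N). \tag{S17}$$

Let $\beta=1$, and consider $\det(\operatorname{diag}(z_1,\dots,z_N)-W)$. Given all rows except row $i$, it equals $z_iy+X$, with $y$ fixed and $X$ a symmetric log-concave vector in $\mathbb C=\mathbb R^2$. Anderson's inequality [19] gives $\mathbb P(|X+z_iy|\le t)\le\mathbb P(|X|\le t)$. Setting the $z_i$ to zero one at a time shows $F(z)\ge F(0)$.

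Let $\beta=2$ and $|z|\le K$. Adding diagonal entries can only increase $Z_\eta$, and there are $o(N)$ loops. So $\log Z_\eta(z-W)\ge\log Z_\eta(W)-o(N)$ whp. For small $\eta$, Lemmas 5 and 6 give, with probability at least $1/2$,

$$\log|\chi(z)|^2\ge\log D_\eta(W)-2\epsilon N\ge\log|\chi(0)|^2-2\epsilon N .$$

Lemma 2(a) turns this into (S17).

Now insert Lemma 4 into (S3). Every coupling $|\ell_\lambda^{\mathrm T}\mathbf 1_c|$ is at least $e^{-o(N)}$. If $|\lambda|\le2K$, then $\vartheta_\lambda=1+o(1)$ and (S17) applies. If $|\lambda|>2K$, then $\vartheta_\lambda\le5/4$ and $|\chi'(\lambda)|\ge e^{F(0)+N-\Delta}$. In both cases

$$\vartheta_\lambda^N/|\chi'(\lambda)|\le e^{-F(0)+o(N)} .$$

Since $F(0)=\log|\det W|+o(N)$ whp, the theorem follows. ∎

## VI. Comparison of degree distributions

The configuration model satisfies (L) in probability, and its bipartite graph converges locally to a two-type branching tree determined by $p$ [20]. The proof of Lemma 6 approximates $\log Z_\eta$ by sums of bounded local functions. Hence $N^{-1}\log Z_\eta(W)$ converges, in probability and in mean, to a constant $\Phi_\eta(p)$. Put

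$$\Phi(p)=\lim_{\eta\downarrow0}\Phi_\eta(p)\in[-\infty,\infty).$$

For any ensemble $q$ and any $\eta>0$, Eq. (S2) and Lemma 6 give whp

$$N^{-1}\log E^{\,q}_{\max}(b)\ge2\log\Lambda-\Phi_\eta(q)-o(1)\quad\text{for all }b\in\{0,1\}^N .$$

If (X) holds whp for $p$, then (S8) and (S16) show that $\Phi(p)$ is finite and that $N^{-1}\log\mathcal P\to\Phi(p)$. In view of Theorem 1, Theorem 2 reduces to

$$\Phi(q)+\log\Xi(q)\le\Phi(p)+\log\Xi(p). \tag{S18}$$

We prove this without any expansion hypothesis. The key is the following concavity property.

**Lemma 7.** *Let $Y_1,Y_2,\dots$ be independent and identically distributed, with finite mean and a positive lower bound. Then $g(k)=\mathbb E\log\frac{Y_1+\dots+Y_k}{k}$ is concave and nondecreasing on $k\ge1$.*

*Proof.* Let $\varphi(s)=\mathbb Ee^{-sY_1}$ and $G(k)=g(k)+\log k$. From $\log x=\int_0^\infty(e^{-s}-e^{-sx})\,ds/s$ we get, for $k\ge2$,

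$$2G(k)-G(k-1)-G(k+1)=\int_0^\infty\varphi^{k-1}(1-\varphi)^2\,\frac{ds}s .$$

Jensen's inequality for $v\log(1/v)$ gives $-s\varphi'(s)\le\varphi\log(1/\varphi)$, with equality when $Y_1$ is constant. As $\varphi$ decreases from 1 to 0, the integral is at least

$$\int_0^1\frac{v^{k-2}(1-v)^2}{\log(1/v)}\,dv .$$

This is its value for constant $Y_1$, namely $2\log k-\log(k-1)-\log(k+1)$. So $g$ is concave. Being bounded below, it is also nondecreasing. ∎

*Proof of Theorem 2.* The function $Z_\eta$ is invariant under transposition. We may therefore change the two degree laws one at a time, and it suffices to prove (S18) when $p^{\rm out}=q^{\rm out}$. Averages of $k$ below refer to in-degrees.

Fix $\eta,\epsilon\in(0,1)$ and an integer $K$. Build an auxiliary graph as follows. Keep the $(\langle k\rangle+o(1))N$ column stubs. Give the first $n=\lfloor(1-\epsilon)N\rfloor$ rows independent degrees $k_i=\min(k,K)$, where for each row $k$ is drawn from either $p^{\rm in}$ or $q^{\rm in}$. Leave the other rows isolated. Attach the row stubs to distinct, uniformly chosen column stubs. Give all edges, including parallel ones, independent weights.

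Let $\hat Z$ be the matching sum in which an unmatched row $i\le n$ has weight $\eta^2k_i$ in place of $\eta^2$. Put

$$\Psi=\log\hat Z-\sum_{i\le n}\log k_i ,$$

and set $\Psi=0$ if the column stubs run out. By Hoeffding's inequality, at least $\epsilon N/2$ column stubs remain free, except with probability $e^{-cN}$. Given the degrees, $\mathbb E|\Psi|=O(N)$, so the exceptional event is negligible.

Condition on everything except row $i$. Let $X_j\in[0,1]$ be the share of the matching sum without row $i$ that comes from matchings avoiding column $j$. If row $i$ is joined to columns $j_1,\dots,j_{k_i}$ with weights $w_1,\dots,w_{k_i}$, then

$$\Psi=\text{const}+\log\Big[\frac1{k_i}\sum_{l=1}^{k_i}\big(\eta^2+w_l^2X_{j_l}\big)\Big].$$

The columns come from at most $K$ draws among at least $\epsilon N/2$ free stubs. Drawing with replacement changes the conditional mean by $O(1/N)$ and makes the summands independent and identically distributed.

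By Lemma 7, $g(\min(k,K))$ is concave in $k$. So switching the law of row $i$ from $p^{\rm in}$ to $q^{\rm in}$ raises $\mathbb E\Psi$ by at most $O(1/N)$. Switching all rows in turn gives

$$\mathbb E_q\Psi\le\mathbb E_p\Psi+O(1). \tag{S19}$$

For every $R\ge1$,

$$\log Z_\eta\le\log\hat Z\le\log Z_{\eta\sqrt R}+\sum_{k_i>R}\log k_i .$$

When all rows use the same law, the auxiliary graph can be coupled with the configuration network, after relabeling rows, by deleting the surplus row stubs. The two then differ on average in at most $(\epsilon\langle k\rangle+\langle(k-K)_+\rangle+o(1))N$ edges. Each edge changes $\log Z_\eta$ by at most $|w|/\eta$.

Divide (S19) by $N$. Let $N\to\infty$, and then $K\to\infty$ and $\epsilon\to0$. This gives

$$\Phi_\eta(q)-\langle\log k\rangle_q\le\Phi_{\eta\sqrt R}(p)-\langle\mathbf 1_{k\le R}\log k\rangle_p .$$

Letting $\eta\to0$ and then $R\to\infty$ proves (S18). ∎

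## VII. Expansion and the explicit rate

We first verify (X) with $\beta=1$ for the regular ensemble of degree $d\ge3$. Let $s\le N/2$ and $t=\lfloor(1+\kappa)s\rfloor$. For small $\kappa$, the expected number of pairs $(S,J)$ with $|S|=s$, $|J|=t$ and $\Gamma(S)\subset J$ is

$$\binom Ns\binom Nt\binom{dt}{ds}\Big/\binom{dN}{ds}\le\big[1.1\,(s/N)^{1-\kappa}\big]^s .$$

Here we used $\binom{dN}{ds}\ge\binom Ns^d$, $\binom Nt\le\binom Ns(N/s)^{\kappa s}$ and $\binom{dt}{ds}\le1.1^s$. The sum over $s$ tends to zero.

*Proof of Theorem 3.* Write $m=k_{\min}$. Let $dN$ be the number of row stubs, so that $m\le d\le Cm$.

*Expansion.* Let $S$ be a set of $xN\le N/3$ rows, and $J$ a set of $\lfloor2.1|S|\rfloor$ columns. Let $f$ be the fraction of column stubs that belong to $J$. Hölder's inequality gives $f\le Cx^{\alpha/(1+\alpha)}$. At least $0.3N$ columns lie outside $J$, so also $f\le1-c$. Together these give $f\le x^{c'}$ for some $c'>0$ depending only on $\alpha$ and $B$.

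Thus $\mathbb P(\Gamma(S)\subset J)\le x^{c'm|S|}$, and there are at most $x^{-7|S|}$ pairs of these sizes. If $c'm\ge8$, the union bound is at most $\sum_{1\le s\le N/3}(s/N)^s\to0$. The same holds with rows and columns exchanged. So (X) holds whp for both values of $\beta$, and the constant in (S6) does not depend on $m$.

It remains to show that $\Phi(p)=\Phi_*+O(m^{-1/2}\log^2m)$, where

$$\Phi_*=\log\frac{\langle w^2\rangle\,k_g^{\rm in}k_g^{\rm out}}{e\langle k\rangle}.$$

*Upper bound on $\Phi$.* Choose one stub at each row and one at each column. The chosen row stubs are paired with the chosen column stubs with probability $1/\binom{dN}N$. Hence

$$\mathbb E\mathcal P\le\langle w^2\rangle^N\prod_ik_i^{\rm in}k_i^{\rm out}\Big/\binom{dN}{N}.$$

Markov's inequality and Stirling's formula give $\Phi(p)\le\Phi_*+O(1/m)$.

*Lower bound on $\Phi$.* We use the following consequence of the Schrijver–Gurvits inequality [21]. For every doubly stochastic matrix $P$ supported on the links,

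$$\log\mathcal P\ge\mathcal S(P)-N,\qquad \mathcal S(P)=\sum P_{ij}\log(W_{ij}^2/P_{ij}). \tag{S20}$$

Since $N^{-1}\log\mathcal P$ converges to a constant, it suffices to find a suitable $P$ with probability at least $1/2$.

Start from
$$P^0_{ij}=\frac{d\,W_{ij}^2}{\langle w^2\rangle\,k_i^{\rm in}k_j^{\rm out}} .$$
Before parallel links are merged, each row or column sum has mean 1 and variance $O(1/m)$. Merging removes mass $o(N)$. So with probability at least $3/4$, we can decrease entries of $P^0$ to obtain a doubly substochastic matrix $P^1$ of total mass at least $(1-\epsilon)N$, where $\epsilon=Cm^{-1/2}$.

If $r_i$ are the row sums of $P^1$, Jensen's inequality gives $\sum_i(1-r_i)\log k_i^{\rm in}\le\epsilon N\log(d/\epsilon)$. The same holds for columns. Therefore

$$\mathcal S(P^1)\ge\sum P^1_{ij}\log(W_{ij}^2/P^0_{ij})\ge N(\Phi_*+1-C\epsilon\log m).$$

The matrix $P^1$ is a convex combination of matchings that miss at most $\epsilon N$ rows on average. Take a matching that misses $r$ rows, and explore alternating paths from those rows. By (S6), an unmatched column is reached within $C\log(eN/r)$ steps. Repeated augmentation therefore makes the matching perfect after at most $Cr\log(eN/r)$ changes of links.

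Averaging over the combination gives a doubly stochastic $P$ with $\sum|P_{ij}-P^1_{ij}|\le\epsilon'N$, where $\epsilon'=Cm^{-1/2}\log m$.

For $x,y\in[0,1]$ with $|x-y|=\delta$, we have $|x\log x-y\log y|\le\delta\log(e/\delta)$. There are at most $dN$ links, so by concavity $\sum P_{ij}\log P_{ij}$ changes by at most $C\epsilon'N\log m$.

The variable $\log w^2$ has exponential tails. Hence whp the links with $|\log W_{ij}^2|>C\log m$ contribute at most $N/m$ to $\sum|\log W_{ij}^2|$. So $\sum P_{ij}\log W_{ij}^2$ also changes by at most $C\epsilon'N\log m$.

Equation (S20) now gives $\Phi(p)\ge\Phi_*-Cm^{-1/2}\log^2m$. With Theorem 1, this proves Eq. (7). ∎
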